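# Optimal rates of output regulation for a reaction-diffusion system with input delay and infinitely many unknown frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Han, Liu and Zhao obtained exponential output regulation for a reaction-diffusion equation with input delay $\tau$ and one unknown frequency. We determine how far this extends to infinitely many unknown frequencies, with no bound or separation imposed on them. The plant and delay are known, and the tracking error is measured exactly. If the $k$-th harmonic of the steady-state control has amplitude $O(e^{-\sigma\sqrt k})$, the supremum of the attainable exponential rates is $\sigma^2/(8\pi\tau)$. For known frequencies, its worst-case value is $\sigma^2/(4\pi\tau)$. Thus not knowing the frequencies costs as much as doubling the delay. For amplitudes $O(e^{-\sigma k^\beta})$ with $0<\beta<1/2$, exponential regulation is impossible, and we find the optimal stretched-exponential rate with its constant. For amplitudes $O(k^{-\nu})$ with $\nu>1$, the optimal order is $t^{1-\nu}$. The lower bounds hold for all deterministic causal regulators. The upper bounds come from an infinite-dimensional nonlinear regulator with bounded control.

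## 1. Introduction

### 1.1. Background

Output regulation asks for a controller that makes an output follow a reference despite disturbances. When the input is delayed, the controller must predict these signals. When their frequencies are unknown, it must also learn them from the tracking error.

Finitely many unknown frequencies were treated for a heat equation by Guo and Zhao [2], for regular linear systems by Paunonen and Afshar [3], and for noisy finite-dimensional plants by Li and Weiss [4]. In [4] the number of frequencies is unknown, but they lie in a known band. Wang, Han, Liu and Zhao [1] combined one unknown frequency with an input delay. They proved exponential convergence for a reaction-diffusion equation, subject to the feasibility of matrix inequalities.

A periodic signal, however, generally has infinitely many harmonics. For infinitely many *known* frequencies, Paunonen [5] derived non-uniform decay rates for particular internal model controllers. These rates do not say what the best controller can do.

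The associated prediction problem is classical for finite sums. It is governed by the Turán–Nazarov inequality [6], and optimal extrapolation bounds were recently given by Zhang [7]. For infinite sums, the closest work we know is that of Borichev, Kononova and Sodin [8]. They estimated the one-step prediction error of discrete measures with prescribed masses and arbitrary atoms. For power-law masses, their bounds differ by a logarithmic factor.

### 1.2. Novelties

1) For the plant of [1], we locate the amplitude decay at which exponential regulation ceases to be possible. We compute the optimal rate at this threshold and on two scales of slower decay. Each lower bound is realized by one fixed disturbance, so it also excludes estimates whose constants depend on the disturbance.

2) We construct a matching regulator for every reaction coefficient and every delay. It needs no frequency band, frequency gap or excitation condition. In particular, one regulator handles every finite number of unknown frequencies at a prescribed exponential rate.

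3) The main tool is an extrapolation inequality for infinite exponential sums, with a sharp exponent. Its proof also removes the logarithmic factor left open in [8, Section 3.1.2].

To our knowledge, these optimal rates are new. The modal observer and the use of a residual signal follow [1]. The predictor is that of Artstein [9], applied to this type of equation in [10]. The feedforward term uses the flatness method of [11]. Fitting a model and comparing indistinguishable signals are standard ideas of optimal recovery.

### 1.3. Paper outline

Section 2 formulates the problem, describes the regulator and states the results. Section 3 contains the main proofs. Section 4 evaluates the rates in an example, and Section 5 concludes. Two routine lemmas are proved in the appendices.

## 2. Statement of main results

### 2.1. Problem formulation

Let $a\in\mathbb R$ and $\tau>0$ be known. Consider

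$$
\begin{cases}
w_t=w_{xx}+aw+d_1(x,t),\quad x\in(0,1),\\
w_x(0,t)=d_2(t),\quad w_x(1,t)=U(t-\tau)+d_3(t),\\
y_e(t)=w(0,t)-d_4(t),
\end{cases}\tag{1}
$$

where $U(t)=0$ for $t<0$ and $d_l=\operatorname{Re}\sum_{k\ge1}d_{l,k}e^{i\omega_kt}$. As in [1], solve the regulator equations

$$\Gamma_k''=(i\omega_k-a)\Gamma_k-d_{1,k},\qquad \Gamma_k'(0)=d_{2,k},\qquad \Gamma_k(0)=d_{4,k},$$

and put $c_k=\Gamma_k'(1)-d_{3,k}$. With $\rho(\omega)=(1+|\omega|)^{1/2}e^{\sqrt{|\omega|/2}}$, variation of constants gives

$$\|\Gamma_k\|_{C^1}+|c_k|\le C\rho(\omega_k)\big(\|d_{1,k}\|_\infty+|d_{2,k}|+|d_{4,k}|\big)+|d_{3,k}|.$$

Assume that the right side is summable. Then $\varepsilon=w-\operatorname{Re}\sum_k\Gamma_ke^{i\omega_kt}$ satisfies

$$
\begin{cases}
\varepsilon_t=\varepsilon_{xx}+a\varepsilon,\quad \varepsilon(\cdot,0)=\varepsilon_0\in L^2(0,1),\\
\varepsilon_x(0,t)=0,\quad \varepsilon_x(1,t)=U(t-\tau)-f(t),\\
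y_e(t)=\varepsilon(0,t),\quad f(t)=\operatorname{Re}\sum_{k\ge1}c_ke^{i\omega_kt}.
\end{cases}\tag{2}
$$

Thus $f$ is the steady-state control. We work with (2), which is also the special case of (1) where $d_3=-f$ is the only exogenous signal.

For a positive summable sequence $\alpha$, let $\mathcal D_\alpha$ consist of the series $f$ with arbitrary $\omega_k\ge0$ and

$$\|f\|_\alpha:=\sup_k|c_k|/\alpha_k<\infty.$$

The frequencies need not be ordered. We distinguish two settings by an index $\kappa$.

- **Unknown frequencies ($\kappa=2$).** All $f\in\mathcal D_\alpha$ are admissible.
- **Known frequencies ($\kappa=1$).** A sequence $(\omega_k)$ is given, and the admissible signals are those $f\in\mathcal D_\alpha$ with these frequencies.

A *regulator* is any deterministic causal map from $y_e$ to a locally bounded measurable control $U$. Because of the delay, the closed loop has a unique solution, constructed in steps of length $\tau$.

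For $0<\beta\le1/2$ and $\sigma\ge0$, put $\gamma=\beta/(1-\beta)$ and

$$
\begin{aligned}
\delta_*(\tau)&=\sup_{x>0}\Big\{\frac{\sigma}{\cos(\pi\beta/2)}\Big(\frac{x}{2\pi\tau}\Big)^\beta-x\Big\}\\
&=(1-\beta)\Big(\frac{\sigma}{\cos(\pi\beta/2)}\Big)^{1+\gamma}\Big(\frac{\beta}{2\pi\tau}\Big)^{\gamma}.
\end{aligned}\tag{3}
$$

**Assumption 2.1.** The sequence $\alpha$ and the target decay $E$ have one of the following forms.

- **(S)** $\alpha_k=e^{-\sigma k^\beta}$ and $E(t)=e^{-\delta t^\gamma}$, where $\sigma>0$, $0<\beta\le1/2$ and $0<\delta<\delta_*(\kappa\tau)$.
- **(P)** $\alpha_k=k^{-\nu}$ and $E(t)=(1+t)^{1-\nu}$, where $\nu>1$.

The letter $C$ denotes constants that may depend on the plant, $\alpha$ and the design parameters. They do not depend on time, the frequencies, $f$ or $\varepsilon_0$.

### 2.2. Extrapolation of the exogenous signal

Let $m$ be normalized arc length on the unit circle.

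**Lemma 2.1.** *Let $\mu$ be the sum of $p_0m$, where $p_0>0$, and summable masses $p_k\ge0$ at arbitrary points $z_k$ of the circle. For each $N\ge1$ there is a polynomial $H$ of degree less than $N$, without zeros in the closed unit disc, such that $\int|H|^2d\mu=1$ and*

$$
\int\log\Big(1+\frac1{\lambda|H|^2}\Big)dm\le\frac{p_0}\lambda+\frac1N\sum_{k\ge1}\log\Big(1+\frac{Np_k}\lambda\Big)\quad\text{for all }\lambda>0.\tag{4}
$$

**Proposition 2.1.** *Under Assumption 2.1, there are $C,b>0$ such that every sum*

$$
\xi(t)=\sum_{l=1}^{2\kappa}\sum_{k\ge1}c_{kl}e^{i\omega_{kl}t},\qquad \omega_{kl}\in\mathbb R,\quad |c_{kl}|\le\alpha_k,\tag{5}
$$

*satisfies*

$$
\max_{[0,\tau]}|\xi|\le CE(T)+CE(T)^{-b}\max_{[-T,0]}|\xi|\quad\text{for all }T\ge1.\tag{6}
$$

**Remark 2.1.** Let $\mu_0$ have masses $k^{-p}$, $p>1$, at arbitrary points of the circle. Take $p_0=\lambda=N^{1-p}$ in (4). The mean value property of $\log|H|$ gives

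$$\int\Big|\frac{H}{H(0)}\Big|^2d\mu_0\le|H(0)|^{-2}\le N^{1-p}\exp\Big(1+\int_0^\infty\log(1+x^{-p})\,dx\Big).$$

Reversing $H/H(0)$ gives a monic polynomial of degree $N-1$ with the same modulus on the circle. The squared Szegő minimum of $\mu_0$ is therefore $O(N^{1-p})$. This matches the worst-case lower bound in [8, Section 3.1.2], so the logarithm in the upper bound there is unnecessary.

### 2.3. Error-based observer design

Let $\phi_0=1$, $\phi_n=\sqrt2\cos n\pi x$ for $n\ge1$, and $a_n=a-n^2\pi^2$. Given $\Lambda>0$, choose $n_0\ge0$ with $a_n<-2\Lambda$ for $n>n_0$. For $0\le n\le n_0$, form

$$A=\operatorname{diag}(a_n),\qquad B=(\phi_n(1))^\top,\qquad C_0=(\phi_n(0)).$$

The $a_n$ are distinct, and $B,C_0$ have no zero entries. Hence there are real $K$ and $L=(\ell_n)^\top$ such that $A+BK$ and $A+LC_0$ have spectra in $\operatorname{Re}s<-2\Lambda$.

Put $\mathcal L=\sum_{n\le n_0}\ell_n\phi_n$. The observer is

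$$
\begin{cases}
\hat\varepsilon_t=\hat\varepsilon_{xx}+a\hat\varepsilon+\mathcal L(x)\big(\hat\varepsilon(0,t)-y_e(t)\big),\\
\hat\varepsilon_x(0,t)=0,\quad\hat\varepsilon_x(1,t)=u(t-\tau),\quad\hat\varepsilon(\cdot,0)=0.
\end{cases}\tag{7}
$$

Let $Z(t)$ collect its first $n_0+1$ modes. Set $u(t)=0$ for $t<0$, and for $t\ge0$ set

$$
u(t)=KX(t),\qquad X(t)=e^{A\tau}Z(t)+\int_{t-\tau}^te^{A(t-s)}Bu(s)\,ds.\tag{8}
$$

The control will be $U(t)=u(t)+v(t+\tau)$, with $v=0$ on $(-\infty,\tau]$. The error $\tilde\varepsilon=\varepsilon-\hat\varepsilon$ then solves

$$
\tilde\varepsilon_t=\tilde\varepsilon_{xx}+a\tilde\varepsilon+\mathcal L(x)\big(\tilde\varepsilon(0,t)+e(t)\big),\quad\tilde\varepsilon_x(0,t)=0,\quad\tilde\varepsilon_x(1,t)=V(t),\tag{9}
$$

with initial state $\varepsilon_0$ and $V=v-f$. The measurement noise $e$ is zero except in Theorem 2.1(ii). Define the entire function

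$$F(s)=\sqrt{s-a}\,\sinh\sqrt{s-a}\;\frac{\det(sI-A-LC_0)}{\det(sI-A)}=\sum_{n\ge0}F_ns^n.$$

**Lemma 2.2.** *We have $C^{-1}\rho(\omega)\le|F(i\omega)|\le C\rho(\omega)$. The function $1/F$ is the Laplace transform of a causal kernel $g$ with $|g(t)|\le Ct^{-1/2}e^{-\Lambda t}$. Solutions of (9) satisfy*

$$\Big|\tilde\varepsilon(0,t)-\int_0^tg(t-s)V(s)\,ds\Big|\le C\|\varepsilon_0\|t^{-1/4}e^{-\Lambda t}+C\sup_{[0,t]}|e|,$$

$$\|\tilde\varepsilon(\cdot,t)\|\le C\Big(\|\varepsilon_0\|+\sup_{[0,t]}|V|+\sup_{[0,t]}|e|\Big).$$

Let $\mathcal G$ be the class of compactly supported functions with $|\psi^{(n)}|\le C_\psi^{n+1}n!^{4/3}$. This Gevrey class contains nonnegative bumps and cutoffs with arbitrarily small supports. The Fourier transform of each $\psi\in\mathcal G$ satisfies $\mathcal F\psi(\omega)=O(e^{-c|\omega|^{3/4}})$ for some $c>0$.

**Lemma 2.3.** *For $\psi\in\mathcal G$, the series $F(\partial_t)\psi=\sum F_n\psi^{(n)}$ converges uniformly and vanishes outside $\operatorname{supp}\psi$. Moreover, $g*F(\partial_t)\psi=\psi$, and*

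$$\sup_t\big|F(\partial_t)[\psi(t-s)e^{i\omega t}]\big|\le C_\psi'|F(i\omega)|\quad\text{for all }s,\omega\in\mathbb R.$$

### 2.4. Error-based control design

Fix $h>0$ and $\theta\in(0,1/2]$. Put $t_j=jh$ and $j_0=\lceil1/(\theta h)\rceil$. Convolving $\mathbf 1_{[0,h]}$ with a bump gives a nonnegative $\chi\in\mathcal G$, supported in $[0,2h]$, with $\sum_{j\in\mathbb Z}\chi(t-t_j)=1$.

The regulator builds an estimate $\hat r$ of

$$r=g*f=\operatorname{Re}\sum_k\frac{c_k}{F(i\omega_k)}e^{i\omega_kt}$$

from the residual $y_d(t)=\hat r(t)+\hat\varepsilon(0,t)-y_e(t)$. At time $t_j$, $j\ge j_0$, it considers

$$
J_j(\varphi)=\max_{[\theta t_j,t_j]}|g*\varphi-y_d|+e^{-\Lambda\theta t_j}\|\varphi\|_\alpha\tag{10}
$$

on admissible sums $\varphi$ with finitely many terms. By any fixed rule, it selects $f_j$ with $J_j(f_j)\le2\inf J_j$. If the infimum is zero, then $y_d$ vanishes on the window and $f_j=0$ works. Finally,

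$$
\hat r(t)=\sum_{j\ge j_0}\chi(t-\tau-t_j)\,(g*f_j)(t),\qquad v=F(\partial_t)\hat r,\qquad U(t)=u(t)+v(t+\tau).\tag{11}
$$

Only indices with $t_j<t$ contribute to $\hat r(t)$ and $v(t+\tau)$, so this law is causal.

**Theorem 2.1.** *Under Assumption 2.1, the parameters $h,\theta,\Lambda$ can be chosen so that the following hold.*

*(i) For every $\varepsilon_0$ and every admissible $f$, with $M_0=\|\varepsilon_0\|+\|f\|_\alpha$,*

$$|y_e(t)|\le CM_0E(t)\quad(t\ge1),\qquad\sup_{t\ge0}\big(\|\varepsilon(\cdot,t)\|+|U(t)|\big)\le CM_0.$$

*(ii) Suppose that a bound $M_0\le M$ is known and that the fit is restricted to $\|\varphi\|_\alpha\le M$. Let the regulator measure $y_e+e$, where $e$ is continuous and $|e|\le\bar e\le1$. Then $\varepsilon$ and $U$ remain bounded, and*

$$|y_e(t)|\le C_M\big(E(t)+\bar e^{\,q}\big)\quad(t\ge1),$$

*where $q>0$ depends only on the design.*

### 2.5. Lower bounds for all regulators

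**Theorem 2.2.** *Fix $a\in\mathbb R$, $\tau>0$, $\varepsilon_0$ and a positive summable sequence $\alpha$.*

*(i) Suppose that $\limsup k^{-\beta}\log(1/\alpha_k)\le\sigma$, where $0<\beta\le1/2$ and $0\le\sigma<\infty$. For every regulator there is an $f$ with $\|f\|_\alpha\le1$ and*

$$\limsup_{t\to\infty}t^{-\gamma}\log|y_e(t)|\ge-\delta_*(2\tau).$$

*There is also a frequency sequence, independent of the regulator, for which the same holds with $-\delta_*(\tau)$ and with $f$ restricted to that sequence.*

*(ii) Suppose that $\alpha_k=k^{-\nu}$, $\nu>1$. There is a frequency sequence such that, for every regulator, some $f$ with these frequencies and $\|f\|_\alpha\le1$ gives*

$$\limsup_{t\to\infty}t^{\nu-1}|y_e(t)|>0.$$

Call $\delta>0$ *attainable* if some regulator gives $y_e(t)=O(e^{-\delta t})$ for every initial state and every admissible signal.

**Corollary 2.1.** *Let $\alpha$ be positive and summable, and suppose that $\sigma=\lim k^{-1/2}\log(1/\alpha_k)$ exists in $[0,\infty]$.*

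*With unknown frequencies, every positive rate below $\sigma^2/(8\pi\tau)$ is attainable, and no rate above it is. With known frequencies, the worst-case threshold is $\sigma^2/(4\pi\tau)$. If $\sigma=0$, every regulator fails to converge exponentially for some $f\in\mathcal D_\alpha$.*

This follows from the two theorems, since $\alpha_k=O(e^{-\sigma'\sqrt k})$ for every $\sigma'<\sigma$.

## 3. Proof of main results

### 3.1. Proof of Lemma 2.1

Let $\Phi$ be the orthonormal polynomial of degree $N-1$ for $\mu$. We use two classical facts [12, Section 1.7]:

- All zeros of $\Phi$ lie in the open unit disc.
- The Bernstein–Szegő measure $|\Phi|^{-2}dm$ has the same moments as $\mu$ of orders $|j|\le N-1$.

Put $H(z)=z^{N-1}\overline{\Phi(1/\bar z)}$. Then $|H|=|\Phi|$ on the circle, and only (4) remains to be proved.

With $\mathbf v(z)=(1,z,\dots,z^{N-1})^\top$, define

$$\mathsf T=\int\mathbf v\mathbf v^*|H|^{-2}dm=\int\mathbf v\mathbf v^*d\mu=p_0I+\sum_kp_k\mathbf v(z_k)\mathbf v(z_k)^*.$$

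Let $\mathbf e_j$ be orthonormal eigenvectors of $\mathsf T$. Each $|\mathbf e_j^*\mathbf v|^2dm$ is a probability measure, and the $j$-th eigenvalue is the mean of $|H|^{-2}$ under it. These measures sum to $N\,dm$. Applying Jensen's inequality to each and summing, as in Berezin's trace inequality [13], gives

$$N\int\log\big(1+\lambda^{-1}|H|^{-2}\big)dm\le\log\det(I+\mathsf T/\lambda).$$

Adding $p_k\mathbf v\mathbf v^*/\lambda$ to a matrix $Y\ge I$ multiplies its determinant by

$$1+p_k\mathbf v^*Y^{-1}\mathbf v/\lambda\le1+Np_k/\lambda.$$

Start from $Y=(1+p_0/\lambda)I$, add the atoms one at a time and pass to the limit. This proves (4). ∎

### 3.2. Proof of Proposition 2.1

**Step 1: a prediction filter.** Fix $s\in(0,\tau]$ and an integer $d\ge1$. Put

$$N=\lceil Td/\tau\rceil,\qquad x_j=\xi(js/d),\qquad z_{kl}=e^{-i\omega_{kl}s/d},\qquad W=\max_{[-T,0]}|\xi|.$$

Apply Lemma 2.1 with a mass $p_k>0$ at each of the $2\kappa$ points $z_{kl}$. The numbers $d,p_0,p_k$ are chosen below. Write $H=\sum H_nz^n$ and $1/H=\sum G_nz^n$. By the Cauchy–Schwarz inequality,

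$$\Big|\sum_nH_nx_{j-n}\Big|=\Big|\sum_{k,l}c_{kl}z_{kl}^{-j}H(z_{kl})\Big|\le S:=\Big(2\kappa\sum_k\frac{\alpha_k^2}{p_k}\Big)^{1/2}.$$

Also $\sum|H_n|\le\sqrt{N/p_0}$, because $p_0\int|H|^2dm\le1$.

For $j\ge1$, the terms with $j-n\le0$ are samples from $[-T,0]$. Hence $y_j=\sum_{n<j}H_nx_{j-n}$ satisfies $|y_j|\le S+\sqrt{N/p_0}\,W$. Inverting this triangular convolution gives $x_d=\sum_{n<d}G_ny_{d-n}$, so

$$
|\xi(s)|\le\Big(\sum_{n<d}|G_n|\Big)\Big(S+\sqrt{N/p_0}\,W\Big).\tag{12}
$$

For every arc $I$ and every $\lambda>0$, inequality (4) implies

$$
\int_I\log|H|^{-2}dm\le m(I)\log\lambda+\frac{p_0}\lambda+\frac{2\kappa}N\sum_k\log\Big(1+\frac{Np_k}\lambda\Big).\tag{13}
$$

**Step 2: case (P).** Take

$$d=1,\qquad p_0=\lambda=N^{2-2\nu},\qquad p_k=N^{1-2\nu}\max\{(N/k)^{2\nu},(N/k)^\nu\}.$$

Then $\alpha_k^2/p_k=N^{-1}\min\{1,(N/k)^\nu\}$, so $S\le C$. The last term of (13) is at most

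$$2\kappa\int_0^\infty\log\big(1+\max\{x^{-2\nu},x^{-\nu}\}\big)dx<\infty.$$

Taking $I$ to be the whole circle gives $|G_0|=|H(0)|^{-1}\le CN^{1-\nu}$. By (12),

$$|\xi(s)|\le CN^{1-\nu}+C\sqrt N\,W.$$

Since $N$ is comparable to $T$, this proves (6).

**Step 3: a bound on every arc in case (S).** Fix $0<\sigma_1<\sigma$ and take

$$p_k=e^{-2\sigma_1k^\beta},\qquad p_0=e^{-2\sigma_1N^\beta}.$$

Again $S\le C$. For an arc $I$, put $R=Nm(I)/(2\kappa)$ and $\lambda=Ne^{-2\sigma_1R^\beta}$. Then $p_0/\lambda\le1/N$. The sum in (13) is at most

$$\int_0^\infty\log\big(1+e^{2\sigma_1(R^\beta-x^\beta)}\big)dx\le\frac{2\sigma_1\beta}{1+\beta}R^{1+\beta}+C(1+R).$$

To see this, use $\log(1+e^y)\le\max(y,0)+\log2$ on $[0,2R]$. For $x\ge2R$, bound the integrand by $e^{-2\sigma_1(1-2^{-\beta})x^\beta}$.

It follows that

$$\int_I\log|H|^{-2}dm\le m(I)\Big(\log N+C-\frac{2\sigma_1R^\beta}{1+\beta}\Big)+\frac CN.$$

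If $I$ has centre $e^{i\vartheta_0}$, this can be written as

$$
\int_{|\vartheta|\le\pi m(I)}\Big[\log|H(e^{i(\vartheta_0+\vartheta)})|^{-2}+2\sigma_1\Big(\frac{N|\vartheta|}{2\pi\kappa}\Big)^\beta\Big]\frac{d\vartheta}{2\pi}\le m(I)(\log N+C)+\frac CN.\tag{14}
$$

**Step 4: passage to the disc.** Let

$$\mathcal P_\eta(\vartheta)=\frac{\sinh\eta}{\cosh\eta-\cos\vartheta}$$

be the Poisson kernel for the radius $e^{-\eta}$. Its superlevel sets are centred arcs, and its mean is one. Apply (14) to these arcs and integrate over the level. Since $\log|H|$ is harmonic, we obtain

$$
\max_{|z|=e^{-\eta}}\frac1{|H(z)|}\le C_\eta\sqrt N\exp\Big[-\sigma_1Q_\eta\Big(\frac{\eta N}{2\pi\kappa}\Big)^\beta\Big],\tag{15}
$$

where

$$Q_\eta=\int_{-\pi}^\pi\mathcal P_\eta(\vartheta)\,|\vartheta/\eta|^\beta\,\frac{d\vartheta}{2\pi}.$$

The substitution $\vartheta=\eta x$ and Fatou's lemma give

$$\liminf_{\eta\to0}Q_\eta\ge\frac1\pi\int_{\mathbb R}\frac{|x|^\beta}{1+x^2}\,dx=\frac1{\cos(\pi\beta/2)}.$$

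By (3), we can therefore fix $\sigma_1$, $\eta$ and $x_*>0$, independently of $T$, with

$$\delta_1:=\sigma_1Q_\eta\Big(\frac{x_*}{2\pi\kappa\tau}\Big)^\beta-x_*>\delta.$$

Take $d=\lceil x_*T^\gamma/\eta\rceil$. Then $x_*T^{1+\gamma}/\tau\le\eta N\le CT^{1+\gamma}$. Since $\beta(1+\gamma)=\gamma$, Cauchy's estimate and (15) give

$$\sum_{n<d}|G_n|\le Cd\sqrt N\,e^{-\delta_1T^\gamma}\le CE(T).$$

Finally, $\sqrt{N/p_0}\le Ce^{CT^\gamma}$. Substitution in (12) proves (6), uniformly in $s$. ∎

### 3.3. Proof of Theorem 2.1

**Step 1: parameters.** In case (S), choose $h,\theta$ small and $\delta'$ such that

$$\delta(1-\theta)^{-\gamma}<\delta'<\delta_*\big(\kappa(\tau+2h)\big).$$

Put $E_1(t)=e^{-\delta't^\gamma}$. Let $b$ be given by Proposition 2.1 for $E_1$ and the horizon $\tau+2h$. This number does not depend on the observer, so we may now set $\Lambda=(b+1)\delta'/\theta$.

In case (P), take $h=\Lambda=1$, $\theta=1/2$ and $E_1=E$, and define $b$ in the same way.

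Put $T_j=(1-\theta)t_j$, which is at least one for $j\ge j_0$. In both cases,

$$E_1(T_j)+E_1(T_j)^{-b}e^{-\Lambda\theta t_j}\le CE(t_j),\tag{16}$$

$$E(t-s)\le Ce^{\Lambda s/2}E(t)\qquad(0\le s\le t).\tag{17}$$

**Step 2: the fit.** Each summand of $\hat r$ belongs to $\mathcal G$, so $g*v=\hat r$ by Lemma 2.3. Lemma 2.2, together with its bound on the tail of $g$, gives

$$
\tilde\varepsilon(0,t)=\hat r(t)-r(t)+\zeta(t),\qquad|\zeta(t)|\le CM_0t^{-1/4}e^{-\Lambda t}.\tag{18}
$$

Thus $y_d=r-\zeta$, whatever fits have been selected. Testing (10) with partial sums of $f$ shows that $\inf J_j\le CM_0e^{-\Lambda\theta t_j}$. Consequently,

$$
\|f_j\|_\alpha\le CM_0,\qquad\max_{[\theta t_j,t_j]}|g*f_j-r|\le CM_0e^{-\Lambda\theta t_j}.\tag{19}
$$

**Step 3: prediction.** Since $1/F(i\omega)$ is bounded, every translate of $g*f_j-r$ is $CM_0$ times a sum of the form (5). There are four exponentials per index when the frequencies are unknown, and two when they are known.

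Proposition 2.1, (16) and (19) give

$$|g*f_j-r|\le CM_0E(t_j)\quad\text{on }[t_j,t_j+\tau+2h].$$

For $t\ge t_{j_0}+\tau+h$, the difference $\hat r(t)-r(t)$ is a convex combination of these errors. For earlier $t$, it is bounded by $CM_0$. Hence (17) and (18) give

$$
|\tilde\varepsilon(0,t)|\le CM_0(1+t^{-1/4})E(t),\qquad t>0.\tag{20}
$$

**Step 4: the closed loop.** Differentiating (8) gives

$$\dot X=(A+BK)X-e^{A\tau}L\tilde\varepsilon(0,t),\qquad X(0)=0.$$

By (17) and (20), $|X(t)|\le CM_0E(t)$. By (8), the same bound holds for $u$ and $Z$.

For $n>n_0$, the observer modes satisfy $\dot{\hat\varepsilon}_n=a_n\hat\varepsilon_n+\phi_n(1)u(t-\tau)$. Thus $|\hat\varepsilon_n(t)|\le CM_0E(t)/|a_n|$. Summing over $n$ yields

$$\sup_x|\hat\varepsilon(x,t)|\le CM_0E(t).$$

Since $y_e=\hat\varepsilon(0,\cdot)+\tilde\varepsilon(0,\cdot)$, the tracking estimate follows.

At most two summands of $\hat r$ are active at any time. Lemma 2.3 and (19) therefore give $|v|\le CM_0\sum_k\alpha_k$. This bounds $U$. Lemma 2.2 then bounds $\tilde\varepsilon$, which proves (i).

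**Step 5: noise.** In (ii), the bound $\|f_j\|_\alpha\le M$ holds by construction, so $v$ is bounded. The bound in (18) and the second bound in (19) acquire an additional term $C\bar e$.

Let $q=1/(1+b)$. If $0<\bar e^{\,q}\le E_1(1)$, define $T_*\ge1$ by $E_1(T_*)=\bar e^{\,q}$. Use (6) with $T=\min\{T_j,T_*\}$. The prediction error in Step 3 is then at most $C_M(E(t_j)+\bar e^{\,q})$. For larger $\bar e$, this follows from boundedness alone.

Step 4 now applies with $X$ driven by $\tilde\varepsilon(0,t)+e(t)$, and proves (ii). ∎

### 3.4. Proof of Theorem 2.2

We use trains of widely spaced pulses. With known frequencies, the regulator cannot predict the sign of the first pulse. With unknown frequencies, it cannot predict the sign of the second either, which accounts for the factor two.

The impulse response from the boundary input of (2) to $y_e$ is

$$g_0(t)=\frac{2e^{at}}{\sqrt{\pi t}}\sum_{n\ge0}e^{-(2n+1)^2/(4t)}.$$

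It is positive and continuous for $t>0$. For a pulse $\varphi\ge0$, put

$$\Delta(\varphi)=\int_0^\tau g_0(\tau-s)\varphi(s)\,ds.$$

**Step 1: pulses.** Let $q_D$ be the one-sided stable probability density with Laplace transform $e^{-Ds^\beta}$. By scaling and de Bruijn's Tauberian theorem [14, Section 4.12], for each fixed $s>0$,

$$
\log\int_0^sq_D\sim-(1-\beta)(\beta/s)^\gamma D^{1+\gamma}\qquad(D\to\infty).\tag{21}
$$

For (i), take $\sigma_j\downarrow\sigma$ and $\eta_j\downarrow0$, with $\sigma_j>\sigma$ and $0<\eta_j<\min\{1,\tau\}/2$. Choose two nonnegative functions in $\mathcal G$:

- a cutoff $\chi_j$, equal to one near zero and supported in $[-\eta_j/2,\eta_j/2]$;
- a probability density $\psi_j$ supported in $[0,\eta_j]$.

For $P>\max\{2,\tau\}$, set

$$D=\frac{\sigma_j(P/2\pi)^\beta}{\cos(\pi\beta/2)},\qquad\varphi_j=\psi_j*\big(\chi_j(\cdot/P)\,q_D\big).$$

Then $\varphi_j$ is smooth, nonnegative and supported in $[0,\eta_jP]$.

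We have $|\mathcal Fq_D(2\pi x/P)|=e^{-\sigma_j|x|^\beta}$. By subadditivity of $|x|^\beta$, the transform of $\chi_j(\cdot/P)q_D$ at the same point has modulus at most

$$\frac1{2\pi}\int|\mathcal F\chi_j(y)|\,e^{-\sigma_j|x-y/2\pi|^\beta}dy\le C_je^{-\sigma_j|x|^\beta}.$$

Therefore, with constants independent of $P$,

$$
|\mathcal F\varphi_j(2\pi x/P)|\le C_je^{-\sigma_j|x|^\beta}e^{-c_j|x/P|^{3/4}}.\tag{22}
$$

For large $P$,

$$\Delta(\varphi_j)\ge\Big(\min_{[\eta_j,\tau]}g_0\Big)\int_0^{\tau-2\eta_j}q_D.$$

By (3) and (21), there are numbers $\delta_j\to\delta_*(\tau)$ such that, for each $j$ and all sufficiently large $P$,

$$\Delta(\varphi_j)\ge e^{-\delta_jP^\gamma}.\tag{23}$$

For (ii), take instead $\eta_j=1/2$ and $\varphi_j=c_*P^{1-\nu}\psi$. Here $\psi\in\mathcal G$ is a fixed probability density supported in $[0,\tau/2]$, and $c_*>0$ is chosen below. Then $\Delta(\varphi_j)=c_*\Delta(\psi)P^{1-\nu}$.

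**Step 2: pairs of trains.** Put $s_j=(1-\eta_j)P$. For unknown frequencies, define

$$f_j^\pm(t)=\sum_{n\in\mathbb Z}(\pm1)^n\varphi_j(t-s_j-nP),\qquad S_j=s_j+P.$$

For known frequencies, which includes (ii), define

$$f_j^\pm(t)=\pm\sum_{n\in\mathbb Z}\varphi_j(t-s_j-nP),\qquad S_j=s_j.$$

In either case,

$$
f_j^+(t)-f_j^-(t)=2\varphi_j(t-S_j)\quad\text{on }[0,S_j+\tau].\tag{24}
$$

In particular, the two trains agree on $[0,S_j]$.

The $k$-th harmonic of each train has frequency $2\pi x_k/P$, where $x_k=k-1$ for a periodic train and $x_k=k-\frac12$ for an antiperiodic one. Its amplitude is at most $2P^{-1}|\mathcal F\varphi_j(2\pi x_k/P)|$. For both signs, this is bounded by

$$
b_{jk}=\begin{cases}C_j'P^{-1}e^{-\sigma_jk^\beta}e^{-c_j(k/P)^{3/4}}&\text{in (i)},\\[2pt]
Cc_*P^{-\nu}e^{-c(k/P)^{3/4}}&\text{in (ii)}.\end{cases}\tag{25}
$$

**Step 3: placing all trains in one class.** The integers

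$$n(j,k)=\big\lfloor(2^{j-1}(2k-1))^{5/4}\big\rfloor,\qquad j,k\ge1,$$

are distinct and form a set of density zero. List the remaining positive integers as $l_1<l_2<\cdots$. Then $l_n/n\to1$.

We choose periods $P_j\to\infty$ and integers $K_j$ inductively. Let $Q=K_1+\dots+K_{j-1}$. For all sufficiently large $P$,

$$b_{jk}\le\alpha_{l_{Q+k}}\quad\text{for every }k.\tag{26}$$

In (i), this holds because $\sigma_j>\sigma$ gives $\inf_k\alpha_{l_{Q+k}}e^{\sigma_jk^\beta}>0$, while (25) contains the factor $P^{-1}$. In (ii), we have $b_{jk}\le Cc_*(P+k)^{-\nu}$ and $l_n\le Cn$. It therefore suffices to take $P\ge Q$ and to fix $c_*$ small, independently of $j$.

Choose $P=P_j$ so that (26) holds, $S_j>S_{j-1}+\tau$ (with $S_0=0$), and, in (i), (23) holds. For this fixed $j$,

$$\log(1/\alpha_{n(j,k)})=O(k^{5/8}).$$

Since $5/8<3/4$, (25) provides $K_j$ such that $b_{jk}\le\alpha_{n(j,k)}$ for $k>K_j$.

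Give the $k$-th harmonic of train $j$ the index $l_{Q+k}$ if $k\le K_j$, and the index $n(j,k)$ otherwise. No index is used twice. Unused indices receive frequency and coefficient zero. Thus, for every choice of signs,

$$f=\sum_{j\ge1}f_j^{\pm}\quad\text{satisfies}\quad\|f\|_\alpha\le1.$$

In the known-frequency construction, the resulting frequency sequence depends on neither the signs nor the regulator.

**Step 4: choosing the signs.** Fix a regulator. By (24), the closed loop on $[0,S_j+\tau]$ depends only on the first $j$ signs. Suppose that the first $j-1$ have been chosen.

The two choices of the next sign give the same $f$ on $[0,S_j]$, hence the same $y_e$ and $U$ there. The delayed control is therefore the same up to time $S_j+\tau$. By (24), the two values of $y_e(S_j+\tau)$ differ by $2\Delta(\varphi_j)$. Choose a sign for which

$$|y_e(S_j+\tau)|\ge\Delta(\varphi_j).$$

This defines a single $f$ for which the inequality holds for every $j$.

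In (i), $(S_j+\tau)/P_j\to\kappa$. Hence (23) gives

$$\limsup_{t\to\infty}t^{-\gamma}\log|y_e(t)|\ge-\kappa^{-\gamma}\delta_*(\tau)=-\delta_*(\kappa\tau).$$

In (ii), $(S_j+\tau)/P_j\to1/2$, and $\Delta(\varphi_j)$ is a fixed positive multiple of $P_j^{1-\nu}$. This completes the proof. ∎

## 4. A numerical example

Take $\tau=0.2$, the delay used in the simulations of [1]. The following values come from the theorems, not from simulation, and hold for every $a$. The exponential entries are thresholds in the sense of Theorems 2.1 and 2.2, with rounded constants.

| $\alpha_k$ | Known frequencies, worst case | Unknown frequencies |
|---|---|---|
| $e^{-\sqrt k}$ | $e^{-0.398\,t}$ | $e^{-0.199\,t}$ |
| $e^{-k^{1/3}}$ | $e^{-0.426\sqrt t}$ | $e^{-0.301\sqrt t}$ |
| $k^{-2}$ | $t^{-1}$ | $t^{-1}$ |

For unknown frequencies and $\alpha_k=e^{-\sigma\sqrt k}$, the tracking rate $\delta=1$ is attainable if $\sigma>\sqrt{1.6\pi}\approx2.24$. No regulator attains it if $\sigma<\sqrt{1.6\pi}$.

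## 5. Conclusion

On the scale $\alpha_k=e^{-\sigma k^\beta}$, the exponential regulation of [1] extends to infinitely many unknown frequencies exactly when $\beta\ge1/2$. For $\beta\le1/2$, the optimal exponent with unknown frequencies equals the worst-case exponent with known frequencies and twice the delay.

We have not decided whether the endpoint $\delta=\delta_*(\kappa\tau)$ is attained. The lower bounds use unbounded frequency sets and make no claim about a prescribed band. The regulator stores a growing window and solves a nonconvex fitting problem, so it remains open whether a computationally efficient regulator reaches the same exponents.

## Appendix A. Proof of Lemma 2.2

The zeros of $F$ are the eigenvalues of $A+LC_0$ and the $a_n$ with $n>n_0$. None lies on the imaginary axis. As $|\omega|\to\infty$, the quotient of determinants tends to one and $\operatorname{Re}\sqrt{i\omega-a}=\sqrt{|\omega|/2}+o(1)$. This proves the bounds on $F(i\omega)$.

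Let $Y$ collect the first $n_0+1$ modes of (9). Then

$$\dot{\tilde\varepsilon}_n=a_n\tilde\varepsilon_n+\phi_n(1)V\quad(n>n_0),$$

$$\dot Y=(A+LC_0)Y+BV+L\Big(\sqrt2\sum_{n>n_0}\tilde\varepsilon_n+e\Big).$$

We have

$$\|e^{(A+LC_0)t}\|\le Ce^{-2\Lambda t},\qquad\sum_{n>n_0}e^{a_nt}\le Ct^{-1/2}e^{-2\Lambda t}.$$

By the Cauchy–Schwarz inequality, the initial state contributes at most $C\|\varepsilon_0\|t^{-1/4}e^{-2\Lambda t}$ to the sum of the high modes. Variation of constants in this cascade gives the kernel $g$ and all the stated estimates.

To identify the transform of $g$, take zero initial state and $e=0$. The Laplace transforms $y^\sharp$ of $\tilde\varepsilon(0,\cdot)$ and $V^\sharp$ of $V$ satisfy

$$y^\sharp=\frac{V^\sharp}{\sqrt{s-a}\,\sinh\sqrt{s-a}}+C_0(sI-A)^{-1}L\,y^\sharp.$$

Since $1-C_0(sI-A)^{-1}L=\det(sI-A-LC_0)/\det(sI-A)$, we get $y^\sharp=V^\sharp/F$. ∎

## Appendix B. Proof of Lemma 2.3

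The bound $|F(s)|\le Ce^{2\sqrt{|s|}}$ and Cauchy's estimate on $|s|=n^2$ give $|F_n|\le C^{n+1}/n!^2$. Thus $\sum F_n\psi^{(n)}$ converges uniformly and vanishes outside $\operatorname{supp}\psi$. Its Fourier transform is $F(i\omega)\mathcal F\psi(\omega)$, so its convolution with $g$ is $\psi$.

Finally, $\rho(\omega+y)\le\rho(\omega)\rho(y)$. Fourier inversion and Lemma 2.2 give

$$\big|F(\partial_t)[\psi(t-s)e^{i\omega t}]\big|\le\frac1{2\pi}\int|F(i\omega+iy)|\,|\mathcal F\psi(y)|\,dy\le C|F(i\omega)|\int\rho(y)|\mathcal F\psi(y)|\,dy.$$

The last integral is finite because $\psi\in\mathcal G$. ∎
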